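# Rate Selection in Rapidly-Varying Markov Channels: Vanishing Memory Raises the Regret Exponent for Large Rate Tables from 2/3 to 3/4

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study rate selection from ACK/NACK feedback over an unknown $n$-state Markov channel whose state is redrawn afresh with probability $1-\lambda$ in every slot. Regret over $T$ slots is measured against the best policy that has the same feedback and knows the channel statistics. The case $\lambda=0$ is the usual i.i.d. model of a rapidly-varying channel, with minimax regret $O(\min\{\sqrt{nT},T^{2/3}\})$. We show that this guarantee fails under arbitrarily weak memory. For every fixed $\lambda\in(0,1)$ and $\alpha>0$, and $n\ge T^\alpha$, the minimax regret is at least $\min\{(nT^2)^{1/3},T^{3/4}\}\,T^{-o(1)}$. For $\lambda\le 1/32$ we give an algorithm, not computationally efficient, with regret $O(T^{3/4+\delta(\lambda)}\log 2n)$, where $\delta(\lambda)\to0$ as $\lambda\to0$. Hence, for polynomially large rate tables with $n\ge T^{1/4}$, the optimal exponent tends to $3/4$ as the memory vanishes, although it is at most $2/3$ without memory.**

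***Index Terms*—Link Rate Selection, Markov Channels, Minimax Regret, Posted Prices.**

## I. Introduction

When a channel changes too quickly for estimation to pay off, a transmitter has to choose its rate from success and failure signals alone. Gupta, Eryilmaz and Srikant [1] model this situation by a channel with $n$ ordered states, each supporting a maximum rate, drawn independently in every slot. The i.i.d. problem is now well understood (see also [2], [3]). It coincides with posted pricing on a grid, and its minimax regret is of order $\min\{\sqrt{nT},T^{2/3}\}$ (see [4]–[6]).

Independence stands in for the physical statement that the channel forgets quickly. With memory, the best policy uses recent ACKs to predict the next state [7], and [1] closes by asking about regret in a partially observed Markov model [8]. One would expect a channel that is almost memoryless to be almost as easy to learn as a memoryless one. We show that for large rate tables this is false, already for one link, and we identify the exponent that replaces $2/3$.

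Existing work on hidden states does not settle the question. Under a rank condition and positive transition probabilities, [9] obtains $\tilde O(T^{2/3})$ regret for regime-switching bandits. The $\tilde O(\sqrt T)$ bound of [10] requires every action to have an observation matrix of rank $n$, which one bit cannot provide when $n>2$. The closest lower bound is the $\Omega(T^{2/3})$ result of Chen et al. [11] for revealing POMDPs. It combines a combination lock with a costly revealing action, and we borrow that outline. In [11], however, the actions drive the state through the lock. A transmitter cannot influence the channel, and can only compare it with a threshold. The exponent $3/4$ is known in bilateral trade [12], where the learner does not observe its reward. Here the reward is observed.

Our contributions are as follows:

- For $\lambda\le1/32$, we give an algorithm with regret $O(T^{\delta(\lambda)}\min\{T^{3/4}\log 2n,\ n^2T^{2/3}\})$, where $\delta(\lambda)\to0$ as $\lambda\to 0$. It needs no positivity assumption on the transition probabilities (Sections III and IV).
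- Our main result is the lower bound $\min\{(nT^2)^{1/3},T^{3/4}\}T^{-o(1)}$. It holds for every fixed $\lambda\in(0,1)$ once $n$ exceeds a quantity of size $T^{o(1)}$ (Section V).
- For $n=\lceil T^\alpha\rceil$, these bounds determine the exponent in the limit $\lambda\downarrow0$ when $\alpha\ge1/4$. They also show that memory strictly increases the exponent for every $\alpha>0$ (Section V-E).

## II. Model and Problem Statement

The link has known rates $0\le r_1\le\dots\le r_n\le1$ and a channel state $h(t)\in[n]=\{1,\dots,n\}$. In slot $t$ the transmitter picks an index $i(t)$, which we call a *threshold*. It observes only $X(t)=\mathbb I\{i(t)\le h(t)\}$ and earns $r_{i(t)}X(t)$. Equal rates are allowed for convenience. Replacing $r_i$ by $(1-1/T)r_i+i/(nT)$ makes them distinct and changes every regret by at most $2$.

The state is a Markov chain with an unknown initial state $h(0)$ and an unknown transition matrix in the class

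$$\mathcal C(\lambda)=\{P=(1-\lambda)\mathbf 1\nu+\lambda M:\ \nu\text{ a distribution},\ M\text{ a stochastic matrix}\}.$$

Thus in each slot, independently with probability $1-\lambda$, the channel *restarts* from $\nu$. Otherwise it moves according to $M$. The class $\mathcal C(0)$ is the model of [1].

The regret of an algorithm is the expected reward in $T$ slots of the best causal policy that knows $P$ and $h(0)$, minus the algorithm's own expected reward. Both see only ACKs and NACKs. We write

$$R^*(n,T,\lambda)=\sup_{r}\ \inf_{\text{algorithms}}\ \sup_{P\in\mathcal C(\lambda),\,h(0)}\text{regret},$$

where the algorithm knows $r$, $T$ and $\lambda$.

For $\lambda=0$ the best policy uses one fixed rate, and the algorithm of [6] has regret $O(\sqrt{nT})$. Keeping only the lowest index in each rate interval of width $T^{-1/3}$, as in [4], gives

$$R^*(n,T,0)=O(\min\{\sqrt{nT},\,T^{2/3}\}).\tag{1}$$

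Below, $C$ denotes absolute constants and $\|\cdot\|$ denotes total variation distance.

## III. Algorithms

In this section and the next, $0<\lambda\le1/32$ and $T\ge2$. Put

$$\ell=\Big\lceil\frac{\ln T}{\ln(1/2\lambda)}\Big\rceil,\qquad L=2\ell,\qquad d=L+1,\qquad \sigma=(2\lambda)^{\ell/2}\le T^{-1/2}.$$

Let $\mu$ be the stationary law of $d$ consecutive states. A *box* is a product of $d$ intervals of $[n]$. An *orthant* is a box of the form $\{h:h_j\ge i_j\text{ for all }j\}$.

### A. Measuring a box

Fix an accuracy $\varepsilon\ge T^{-1/3}$. To sample an orthant, wait $\lceil\log_2T\rceil$ slots, use the thresholds $i_1,\dots,i_d$, and note whether all succeed. Given the past, this happens with probability within $T^{-5}$ of the mass of the orthant. By Azuma's inequality, $O(4^d\varepsilon^{-2}\log T)$ samples give accuracy $2^{-d}\varepsilon$ with probability at least $1-T^{-2}$.

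A box is a signed sum of at most $2^d$ orthants. So it can be *measured* to accuracy $\varepsilon$ in $O(8^d\varepsilon^{-2}\log^2T)$ slots, and we clip the result to $[0,1]$. With probability at least $1-1/T$, all measurements made before time $T$ are accurate.

### B. Challenges

We need all $n^d$ orthant masses, but can afford only about $1/\varepsilon$ measurements. For fixed dimension, uniform estimation of a distribution function from about $\varepsilon^{-3}$ one-bit samples is known [13]. Our dimension grows like $\log T$, so a factor $(\log T)^d$ would be fatal. We use a range tree [14] in which all coordinates share one splitting budget.

**Algorithm 1** Split$(R,j,q)$, for a box $R=I_1\times\dots\times I_d$

1) If $R$ is empty or $q=0$, stop with value $0$. Otherwise, if $j=d+1$, stop with the measured mass of $R$ as value.
2) Measure $R$, obtaining $\hat m$. Let $g(x)$ denote a measurement of $R\cap\{h_j<x\}$, with $g(\min I_j)=0$ and $g(\max I_j+1)=\hat m$. By bisection, find $x\in I_j$ with $g(x)\le\hat m/2\le g(x+1)$.
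3) Put $R^-=R\cap\{h_j<x\}$ and $R^+=R\cap\{h_j>x\}$. Call Split$(R^-,j,q-1)$, Split$(R^+,j,q-1)$ and Split$(R\setminus R^-,j+1,q)$.

To estimate the orthant with corner $(i_1,\dots,i_d)$, descend from the root. At a node with $i_j\le x$, follow the first and third children. Otherwise follow the second. Add the values of the leaves reached.

### C. Measure, fit and commit

Let $q_0=\lceil\frac14\log_2T\rceil$ and $\Lambda=\binom{q_0+d}{d}$.

**Algorithm 2** Measure, fit and commit

1) Use one of the following two variants.
   - (a) With $\varepsilon=T^{-1/4}$, run Split$([n]^d,1,q_0)$. Choose $\hat P\in\mathcal C(\lambda)$ with positive entries whose stationary orthant masses are all within $5\Lambda\varepsilon$ of the estimates.
   - (b) With $\varepsilon=T^{-1/3}$, measure $\mu(h_1=i,h_2=j)$ for all $i,j$. Choose $\hat P\in\mathcal C(\lambda)$ with positive entries that matches each measurement to within $2\varepsilon$.
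2) In the remaining slots, follow the optimal policy for $\hat P$ with discount factor $1-1/T$, started from the stationary law of $\hat P$.

If no such $\hat P$ exists, the algorithm acts arbitrarily.

## IV. Performance Analysis: An Upper Bound

**Definition 1.** *(Records and beliefs.) A record $w$ is a finite sequence of threshold–outcome pairs. Let $\mathbb P_b(w)$ be the probability that the chain, with first state distributed as $b$, gives these outcomes at these thresholds. Let $\Phi(b,w)$ be the conditional law of the next state. Write $F(w)=\mathbb P_\pi(w)$, where $\pi$ is the stationary law. A distribution $b$ is admissible if $b\ge(1-\lambda)\nu$.*

The laws $\nu$ and $\pi$ are admissible, as is every law obtained after a transition. The first lemma uses path switching, as in [15].

**Lemma 1.** *For a record $w$ of length $s$ and any $b,b'$,*

$$\mathbb P_b(w)\,\mathbb P_{b'}(w)\,\|\Phi(b,w)-\Phi(b',w)\|\le(2\lambda)^s.$$

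*Proof.* Take independent chains $h,h'$ started from $b,b'$. For a suitable set $A$, the left side is the expectation of

$$\mathbb I\{h,h'\text{ both give }w\}\,\big(\mathbb I\{h(s+1)\in A\}-\mathbb I\{h'(s+1)\in A\}\big).$$

If both chains restart in the same transition, exchange their paths from the first such transition onward. This preserves the measure and changes the sign. The remaining event has probability $(1-(1-\lambda)^2)^s\le(2\lambda)^s$. ☐

Let $V(b)\in[0,T]$ be the optimal reward with discount factor $1-1/T$ when the current state has law $b$. It is a maximum of linear functions with values in $[0,T]$, so $|V(b)-V(b')|\le T\|b-b'\|$.

**Lemma 2.** *On admissible beliefs, $V$ varies by at most $S=C\log T$.*

*Proof.* At most $1/(1-\lambda)$ is earned in expectation before the first restart, and at most $V(\nu)$ afterwards. Thus $V(b)\le V(\nu)+2$.

Let $G$ be the supremum of $V(\nu)-V(b)$ over admissible $b$, and let $s=\lceil\log_2T\rceil+1$. From an admissible $b$, follow for $s$ slots the policy that is optimal for $\nu$, and then act optimally. Summing over the at most $2^s$ possible records,

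$$V(b)\ge\sum_w\mathbb P_b(w)V(\Phi(b,w))-s,\qquad \sum_w\mathbb P_\nu(w)V(\Phi(\nu,w))\ge V(\nu)-s.$$

We have $\mathbb P_b(w)\ge(1-\lambda)\mathbb P_\nu(w)$. Since a number in $[0,1]$ is at most its square root, Lemma 1 gives

$$\sum_w\mathbb P_\nu(w)\|\Phi(b,w)-\Phi(\nu,w)\|\le 2^s\sqrt{(2\lambda)^s/(1-\lambda)}\le 1/T.$$

Split $\mathbb P_b$ into $(1-\lambda)\mathbb P_\nu$ and a remainder of mass $\lambda$. On the remainder use $V\ge V(\nu)-G$. This gives $V(b)\ge V(\nu)-2s-1-\lambda G$, and hence $G\le(2s+1)/(1-\lambda)$. ☐

**Lemma 3.** *Consider a history of positive probability, started from an admissible belief, that ends with a record $w$ of length $L$. Let $p$ be the conditional probability of an ACK at threshold $i$ in the next slot, and let $w^+$ be $w$ followed by this ACK. Then $|pF(w)-F(w^+)|\le3\sigma$.*

*Proof.* The claim is trivial if $F(w)<2\lambda^\ell$. Otherwise, condition the stationary chain on its first restart among the first $\ell$ slots. There is no such restart with probability $\lambda^\ell$. So some suffix $w'$ of $w$, of length at least $\ell$, has $\mathbb P_\nu(w')\ge F(w)/2$.

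The current belief and $\Phi(\pi,w)$ both have the form $\Phi(b,w')$ with $b$ admissible. By Lemma 1 their distance is at most $4(2\lambda)^\ell/((1-\lambda)F(w))^2$. Taking the square root bounds it by $3\sigma/F(w)$. ☐

**Lemma 4.** *Suppose that step 1 of Algorithm 2 takes at most $N$ slots. Suppose also that, with probability at least $1-1/T$, it gives $|\hat F(w)-F(w)|\le\xi$ for all records of length at most $d$. Then the regret is at most $N+CS\big(L+4^L(\sigma+\xi)T\big)$.*

*Proof.* The exceptional event costs at most $1$. Fix a good $\hat P$, and run any deterministic policy on the true channel. Let $p_t$ and $\hat p_t$ be the ACK probabilities predicted by $P$ and by $\hat P$. The latter is always defined, because $\hat P$ is positive. If $w_t$ is the record of the previous $L$ slots, applying Lemma 3 to both models gives

$$|p_t-\hat p_t|F(w_t)\le6\sigma+2\xi.$$

Condition on the history up to slot $t-2L-1$. Then $w_t$ has at most $4^L$ possible values. Each value $w$ has probability at most $F(w)+\lambda^L$, because $h(t-L)$ is within $\lambda^L$ of stationarity. Therefore, after the first $2L$ slots of the run,

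$$\mathbb E|p_t-\hat p_t|\le4^L(7\sigma+2\xi).\tag{2}$$

Let $\hat V$ and $\hat b_t$ be the value function and beliefs of $\hat P$, and put $J=\hat V(\hat\nu)/T\le1$. By the Bellman equation and Lemma 2,

$$\mathbb E\big[r_{i(t)}X(t)+\hat V(\hat b_{t+1})\mid\text{past}\big]\le J+\hat V(\hat b_t)+S/T+(S+1)|p_t-\hat p_t|.$$

For the $\hat P$-optimal policy the reverse inequality also holds, with the last two terms negated. Sum the first inequality along the benchmark policy. Sum the second along step 2, conditionally on step 1. Now apply (2) to both sums. ☐

It remains to bound $N$ and $\xi$. Assume that all measurements are accurate.

*Variant (a).* Step 2 of Split ensures $\mu(R^\pm)\le\mu(R)/2+3\varepsilon/2$. By induction, a node with budget $q$ has $\mu(R)\le(2^q+3)\varepsilon$.

Give the node $(R,j,q)$ the target $\mu(R\cap\{h_l\ge i_l\text{ for all }l\ge j\})$. The target of a node equals the sum of the targets of the children that the descent follows. The value of a leaf is within $4\varepsilon$ of its target.

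Every step lowers $q$ or raises $j$. Counting lattice paths, a descent reaches at most $\Lambda$ leaves and the whole tree has at most $2^{q_0}\Lambda$ leaves. Thus every orthant is estimated to within $4\Lambda\varepsilon$, and

$$N=O(8^d\Lambda\,T^{3/4}\log^2T\,\log2n).$$

A suitable $\hat P$ exists, since we may mix $P$ with a small multiple of the uniform matrix. Inclusion–exclusion gives $\xi=9\cdot2^d\Lambda T^{-1/4}$.

*Variant (b).* Here $N=O(8^dn^2T^{2/3}\log^2T)$, and $\hat P$ exists for the same reason. The stationary pair laws of $P$ and $\hat P$ differ by at most $3n^2\varepsilon$ in $\ell_1$. Hence

$$\sum_i|\pi_i-\hat\pi_i|\le3n^2\varepsilon,\qquad \sum_{i,j}\pi_i|P_{ij}-\hat P_{ij}|\le6n^2\varepsilon.$$

Coupling the two chains step by step gives $\xi=3dn^2T^{-1/3}$.

Finally, $q_0/d\le\ln(1/\lambda)$, so $\Lambda\le(e(1+\ln(1/\lambda)))^d$. Also $d\le C\ln T/\ln(1/\lambda)+3$. Substituting in Lemma 4 and using the better variant proves the following.

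**Theorem 1.** *For $0<\lambda\le1/32$ there is a constant $C_\lambda$ such that, for all $n$ and all $T\ge2$,*

$$R^*(n,T,\lambda)\le C_\lambda T^{\delta(\lambda)}\min\{T^{3/4}\log2n,\ n^2T^{2/3}\},\qquad \delta(\lambda)=C\,\frac{\ln\ln(1/\lambda)}{\ln(1/\lambda)}.$$

## V. Performance Analysis: A Lower Bound

Fix $\lambda\in(0,1)$ and let $T$ be large. Our channels contain $B$ secret sequences of thresholds, which we call passwords. One of them earns a small prize of order $\varepsilon$. Trying a password is nearly free, but there are at least $T^2$ candidates and a wrong guess reveals nothing. Every other experiment is costly and yields only about $\varepsilon^2$ information. The learner needs about $B$ units of information, so it loses about $\min\{\varepsilon T,B/\varepsilon^2\}$. The passwords must share the available probability, which forces $B\varepsilon\lesssim1$.

### A. The channels

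Let $B\le T^{1/4}$ be a power of two, and put

$$k=2\lceil\sqrt{\log_2T}\,\rceil,\qquad K=2^{k/2},\qquad m=2k+1,$$

so that $T^2\le K^k\le T^3$. Also put

$$\gamma=\frac1{624K^23^m},\quad \Delta=\frac{\gamma}{36m},\quad \eta=\frac1{72kK^2},$$

$$\kappa=(1+\log_2B)(1+\log_2K)^k,\quad D=\kappa\lceil\log_2T\rceil.$$

Let $\Gamma=\exp(C\sqrt{\ln T}\,\ln\ln T)$. We take $C$ so large that, for large $T$, $\Gamma$ exceeds each of the finitely many products of powers of $K,2^m,m,\kappa,D,1/\eta,1/\Delta$ that occur below. Set

$$\varepsilon=\Gamma^{-2}(B/T)^{1/3},\qquad \zeta=6B\varepsilon(9/2)^k/\eta .$$

Since $B\varepsilon\le\Gamma^{-2}$, we have $\zeta\le\Delta/m$.

**Levels.** States with positive rate are grouped into levels $0,\dots,K$. Put $\theta_0=1$ and $\theta_x=\frac23\,2^{-(x-1)/(K-1)}$ for $x\in[K]$. Let $p$ be the law on levels with $p(\{x,\dots,K\})=\theta_x$. Then

$$p(0)=p(K)=\tfrac13,\qquad p(x)\ge\tfrac1{6K},\qquad \theta_x\theta_{K+1-x}=\tfrac29\quad(x\in[K]).$$

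Every state of level $x$ has rate $1/(3\theta_x)\in[\frac13,1]$. Under $p$, all levels therefore have throughput $1/3$.

**Phases.** Let $\nu$ be the point mass at a state $o_1$, and let $h(0)=o_1$. The matrix $M$ moves through the cycle

$$o_1\to o_2\to o_3\to o_4\to\text{tag slot}\to\text{slot }1\to\dots\to\text{slot }m\to o_1 .$$

The tag is $\bot$ or $\top$ with probability $1/3$ each. Otherwise it is a uniform pair $(s,b)\in[B]\times\{-,+\}$. The states $o_j$ and the tags have rate $0$ and lie below all levels, in the order

$$o_1<\dots<o_4<\bot<(1,-)<(1,+)<\dots<(B,-)<(B,+)<\top.$$

**Components.** Fix passwords $\mathbf u=(u^1,\dots,u^B)$, each in $[K]^k$. After the tag, the channel picks a component, which generates the levels $z_1,\dots,z_m$ of slots $1,\dots,m$. Each of $m$ *guides* is picked with probability $1/(2m)$. After a tag $(s,b)$, the *lock* for $u^s$ is picked with probability $\zeta$. The remaining probability goes to the *plain* component.

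*Plain component.* The levels are i.i.d. with law $p$. In each slot an independent fair coin marks the state as low or high.

*Guide $j$.* The levels are i.i.d. with law $p$, except that for $x\in[K]$,

$$\mathbb P(z_j\ge x\mid z_1,\dots,z_{j-1})=\theta_x(1+\gamma f_j).$$

To define $f_j$, let

$$A(z)=3\,\mathbb I\{z=K\},\qquad A'(z)=3\,\mathbb I\{z\in\{0,K\}\},\qquad \chi_v(z)=\frac{\mathbb I\{z=v\}}{p(v)}-\frac{\mathbb I\{z=v-1\}}{p(v-1)},$$

and put

$$f_j=\begin{cases}2\prod_{i<j}A(z_i)-\prod_{i<j}A'(z_i),&j\text{ odd},\\[2pt] 2\chi_{K+1-x}(z_{j-1})\prod_{i<j-1}A(z_i)-\prod_{i<j}A'(z_i),&j\text{ even}.\end{cases}$$

We have $\gamma|f_j|\le1/(48K)$. So each probability $p(x)$ changes by at most a quarter of itself, and the law is valid.

*Lock for $u$.* Slots $2i-1$ and $2i$ form pair $i$. The last level $z_m$ has law $p$, independently of the pairs. The lock has two kinds of mode.

- With probability $\eta$ the mode is a string $\omega\in\{=,<,>,\circ\}^k$ of independent symbols with probabilities $\frac29,\frac29,\frac29,\frac13$. According to $\omega_i$, pair $i$ has levels
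$$(u_i,\,K+1-u_i),\qquad (u_i-1,\,K),\qquad (K,\,K-u_i),\qquad (0,0),$$
respectively. Let $G_{u_i}$ be the law of this pair, averaged over $\omega_i$.
- For each $i\in[k]$, with probability $(1-\eta)/k$ the mode is $\omega=i$. The pairs are then independent with law $H=p\otimes p$, except that pair $i$ has law $H-\frac{k\eta}{1-\eta}(G_{u_i}-H)$. This is nonnegative, because $k\eta/(1-\eta)\le1/(36K^2)$.

**States.** A state in slot $j$ records $j$, the level, the component, and the following data.

- A plain state records its coin.
- A guide state records whether all earlier levels were $K$, and whether all were in $\{0,K\}$.
- A lock state records $(\omega,s,b)$.

With these data the process is Markov. We order the states by level, then by slot. Within one level and slot, the low plain state comes first, then the guide states, then the lock states in lexicographic order of $(\omega,s,b)$, and last the high plain state. In particular, two *twin* states that differ only in $b$ are adjacent.

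There are at most $\Gamma B$ states. We may add unvisited zero-rate states at the bottom. Neither the states nor the rates depend on $\mathbf u$.

**Definition 2.** *(Null and prize channels.) The channel just described is $P_{\mathbf u}$. The channel $P_{\mathbf u,s}$ differs from it in one place. For tag $(s,b)$ and lock mode $(=,\dots,=)$, the law of $z_m$ is $p+\frac b3(\delta_K-\delta_0)$.*

All these channels belong to $\mathcal C(\lambda)$. By the choice of $\zeta$, for each sign $b$, the tag and mode in Definition 2 have joint probability exactly $\varepsilon$.

### B. The value of a strategy

An *episode* is a tag slot together with the $l\le m$ slots that follow it before a restart, the end of the cycle, or time $T$. It is *full* if $l=m$. The sequence of phases has the same law in all our channels. Given this sequence, the episodes are independent, and nothing is earned or learned outside them.

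We condition on the phase sequence and on the algorithm's random seed. In each episode the algorithm then uses a *strategy* determined by earlier outcomes. A strategy consists of a threshold for the tag slot and, for each possible tag outcome, a decision tree of depth $l$. We ignore impossible branches.

In each slot, any possible outcome is produced by the lowest or the highest state of that slot. These states are $\bot$ and $\top$ in the tag slot. In later slots they are plain states, each of probability $1/6$ under the plain component. Thus every possible outcome string $y$ has probability at least $6^{-m-1}$ in each of our channels. If $Q,Q'$ are the outcome laws of one strategy in two of the channels, then

$$\mathrm{KL}(Q\|Q')\le\chi^2(Q\|Q')\le6^{m+1}\sum_y(Q(y)-Q'(y))^2.\tag{3}$$

**Definition 3.** *(Compliance.) A threshold of level $x$ is coarse in slot $j$ if it is at or below the low plain state of that level and slot. It then tests whether $z_j\ge x$. All other thresholds, including those of rate zero, are fine. The coarse threshold of level $0$ is called safe.*

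*A tree is compliant with guess $v\in[K]^k$ if it uses coarse thresholds of levels*

$$v_1,\ K+1-v_1,\ \dots,\ v_k,\ K+1-v_k,\ x\qquad(\text{for some }x\ge1)$$

*until the first NACK, and safe thresholds afterwards. For $l<m$ this sequence is truncated. A strategy is compliant if all its trees are, and bad otherwise.*

Let $Q^\circ$ be the mixture of the plain component, with weight $1/2$, and the guides.

**Lemma 5.** *Under $Q^\circ$, every compliant tree earns $a_l=l/3+6\Delta l$ in expectation. Every other tree earns at most $a_l-6\Delta$.*

*Proof.* First suppose that the tree uses only coarse thresholds. Consider a node in slot $j$, reached by the record $w$. The safe threshold contributes $Q^\circ(w)/3$ to the reward. A threshold of level $x\ge1$ contributes

$$Q^\circ(w)/3+6\Delta\,c(w,x),\qquad c(w,x)=\mathbb E_p[\mathbb I_w f_j],$$

where $\mathbb E_p$ refers to i.i.d. levels. Indeed, only guide $j$ alters the conditional law of $z_j$, and $\gamma/(6m)=6\Delta$.

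The expectation $c(w,x)$ factors over slots. For a threshold of level $x'$, the expectations of our three functions restricted to each outcome are as follows.

| outcome | $A$ | $A'$ | $\chi_v$ |
|---|---|---|---|
| ACK, $x'\ge1$ | $1$ | $1$ | $\mathbb I\{x'=v\}$ |
| NACK, $x'\ge1$ | $0$ | $1$ | $-\mathbb I\{x'=v\}$ |
| ACK, $x'=0$ | $1$ | $2$ | $0$ |

So $c(w,x)$ is an integer, and it is at most $-1$ if $w$ contains a NACK. If $w$ contains only ACKs, then $c(w,x)\le1$. Equality holds exactly when $w$ has no safe threshold and either $j$ is odd or $x$ is $K+1$ minus the level of the preceding threshold.

There is one all-ACK node at each depth. Hence the sum of $c$ over the unsafe nodes is $l$ for a compliant tree and at most $l-1$ otherwise.

Now suppose that the tree uses a fine threshold. On each path, replace the first fine threshold and all later thresholds by safe ones. Let $w$ be the record at which a replacement begins, so that $\mathbb P_p(w)\ge3^{-m}$. We compare the original tree with the new one after $w$.

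- Under the plain component, the fine threshold earns at most $\frac13-\frac1{36K}$, and later slots earn at most $\frac13$ each.
- Under guide $j$, the record has probability at most $2\mathbb P_p(w)$. Only slot $j$ can earn more than $\frac13$, and by at most $\frac1{144K}$.

The replacement therefore gains at least $\mathbb P_p(w)(\frac1{72K}-\frac1{144K})\ge6\Delta$. The new tree is coarse, so it earns at most $a_l$. ☐

**Lemma 6.** *In $P_{\mathbf u}$, a compliant tree has the same outcome law under any lock as under the plain component.*

*Proof.* Say that pair $i$ *passes* if it gives ACKs at levels $v_i$ and $K+1-v_i$. The symbols $=,<,>$ pass exactly when $v_i=u_i$, $v_i<u_i$, $v_i>u_i$, respectively, and $\circ$ never passes. So the probability of passing is $2/9$ under $G_{u_i}$, as it is under $H$. The signed measure $N_i=G_{u_i}-H$ thus vanishes both on the passing event and on the whole space.

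Expand $\bigotimes_i(H+N_i)$. The modes $\omega=i$ cancel the terms with a single factor $N_i$. Under the lock, the law of the $k$ pairs is therefore

$$H^{\otimes k}+\eta\sum_{I\subseteq[k],\,|I|\ge2}\ \bigotimes_{i\in I}N_i\otimes\bigotimes_{i\notin I}H .$$

Consider a leaf of a compliant tree of depth $m$. Let $i_0$ be the first pair that fails, with $i_0=k+1$ if none does. The leaf is a product event that requires passing before $i_0$ and imposes nothing on pairs after $i_0$. Every $I$ in the sum contains an index other than $i_0$, and the corresponding factor is zero. Shorter trees follow by marginalization. ☐

Call a strategy a *hit for $s$* if it belongs to a full episode, is compliant, and has guess $u^s$ in one of its trees.

**Lemma 7.** *The following statements hold.*

1) *In $P_{\mathbf u}$, a compliant strategy earns $a_l$, and its outcome law does not depend on $\mathbf u$.*
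2) *In $P_{\mathbf u,s}$, a compliant strategy that is not a hit for $s$ has the same outcome law as in $P_{\mathbf u}$. A hit earns at most $a_m+\varepsilon/3$, and some hit attains this.*
3) *In all our channels, a bad strategy earns at most $a_l-\Delta$.*
4) *A causal policy that knows the channel, but not the phases, can use a best strategy in every episode.*

*Proof.* Statement 1 follows from Lemmas 5 and 6.

For statement 2, the mode $(=,\dots,=)$ with password $u^s$ gives a NACK before slot $m$ to every guess other than $u^s$. Slot $m$ is then safe, and the change in its law is invisible. For a hit, the change for $b=+$ adds at most $\varepsilon/3$, and the change for $b=-$ adds at most $0$. To gain $\varepsilon/3$, use the tag threshold $(s,+)$. After an ACK, guess $u^s$ and finish at level $K$. After a NACK, use another guess.

For statement 3, replace the lock by the plain component. This changes the reward by at most $m\zeta\le\Delta$, and makes slots $1,\dots,m$ independent of the tag, with law $Q^\circ$. Each possible tag outcome has probability at least $1/3$. By Lemma 5, the reward is at most $a_l-2\Delta+\Delta$.

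For statement 4, the policy repeats the following steps.

- It listens with threshold $o_4$ until it sees an ACK.
- It uses the desired tag threshold, and then follows the corresponding tree until the first NACK or the end of the tree.
- It uses the lowest state of level $0$ as its threshold until it sees a NACK.

Every visit to $o_1$ begins a run of at least three slots in $\{o_1,o_2,o_3\}$. Whichever step the policy was in, it is listening again after these three slots. So it detects every visit to $o_4$ and is synchronized in every episode. ☐

Now draw $u^1,\dots,u^B$ independently and uniformly, and draw $s$ uniformly from $[B]$. Let $R_0$ and $R_1$ be the average losses relative to the policy of Lemma 7, in $P_{\mathbf u}$ and $P_{\mathbf u,s}$ respectively. They are still conditional on the phases and the seed, and both are nonnegative. Let $N_{\rm full}$ be the number of full episodes. We will prove

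$$R_0+R_1\ge\varepsilon N_{\rm full}/6.\tag{4}$$

This is clear if $R_0\ge\varepsilon T$. So assume otherwise. By Lemma 7, the number of bad episodes in the null channel satisfies

$$\mathbb E_0N_{\rm bad}\le\varepsilon T/\Delta\le\Gamma\varepsilon T.\tag{5}$$

### C. Most passwords remain unknown

Let $Y$ be the sequence of all outcomes, and let $\mathcal A_s$ be the event that some episode is a hit for $s$.

**Lemma 8.** *Under (5), $\frac1B\sum_s\mathbb P_0(\mathcal A_s)\le5/\ln T$.*

*Proof.* We first reveal a small amount of information about $\mathbf u$, after which every strategy's outcome law is known to within about $\varepsilon$. The dyadic decomposition used for this is standard in discrepancy theory [16].

*Step 1: what is revealed.* Regard $\mathbf u$ as the set of points $(s,u^s)$ in $[B]\times[K]^k$. Dyadic boxes in this space have $\kappa$ shapes, and the boxes of each shape partition the space. Call a dyadic box *heavy* if its expected number of points is at least $D$, and *light* otherwise. There are at most $\kappa B/D$ heavy boxes.

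Call $\mathbf u$ *regular* if every light box contains at most $6D$ points. Each count is a sum of independent Bernoulli variables, so by the Chernoff bound a light box violates this with probability at most $2^{-6D}$. There are at most $T^5$ dyadic boxes. Hence $\mathbf u$ is regular with probability at least $1-1/T$.

Let $Z$ consist of all heavy counts and the indicator of regularity. Its entropy is at most

$$(\kappa B/D)\ln(B+1)+\ln2\le B+1.$$

Suppose that $\mathbf u,\mathbf u'$ are regular and have the same $Z$. Any box is a disjoint union of at most $2^{k+1}\kappa$ dyadic boxes. So their counts in any box differ by at most $6D\,2^{k+1}\kappa$.

*Step 2: one episode.* Fix a strategy, an outcome string $y$, a sign $b$ and a mode $\omega$. Let $q(s,u)$ be the probability of $y$ given the tag $(s,b)$ and the lock for $u$ in mode $\omega$.

The at most $m+1$ thresholds along $y$ cut $[B]$ into at most $m+2$ intervals. On each interval the tag outcome is constant, and each later outcome is a test of the level against a constant that does not depend on $s$. On such an interval there are two cases.

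- If $\omega$ is a string, every level in pair $i$ is a monotone function of $u_i$. So $q$ is a box indicator times a number in $[0,1]$.
- If $\omega=i$, then $q$ depends only on $u_i$. So it is a combination of $K$ box indicators with coefficients in $[0,1]$.

Average over $\omega$, whose law does not depend on $u$, and sum over $b$ and $s$. A given tag followed by the lock has probability $\zeta/(6B)=\varepsilon(9/2)^k/\eta$. Therefore

$$|Q_{\mathbf u}(y)-Q_{\mathbf u'}(y)|\le\frac{\varepsilon(9/2)^k}{\eta}\cdot2(m+2)K\cdot6D\,2^{k+1}\kappa .$$

There are at most $2^{m+1}$ strings $y$, so (3) gives $\mathrm{KL}(Q_{\mathbf u}\|Q_{\mathbf u'})\le\Gamma\varepsilon^2$. For a compliant strategy the divergence is zero, by Lemma 7.

*Step 3: all episodes.* For each regular value of $Z$, fix one $\mathbf u'$ with that value. The conditional mutual information is at most the average divergence from the law of $Y$ under $\mathbf u'$. In the irregular case it is at most $T\ln2$. The chain rule and (5) give

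$$I(\mathbf u;Y)\le(B+1)+\Gamma\varepsilon^2\,\mathbb E_0N_{\rm bad}+1\le B+2+\Gamma^2\varepsilon^3T\le2B+2.$$

The guesses in the compliant strategies of full episodes form a list of at most $T$ elements, determined by $Y$. On $\mathcal A_s$ this list contains $u^s$. Since $K^k\ge T^2$, Fano's inequality for lists gives

$$I(u^s;Y)\ge\mathbb P_0(\mathcal A_s)\ln T-\ln2.$$

The passwords are independent, so $\sum_sI(u^s;Y)\le I(\mathbf u;Y)$. Thus $\sum_s\mathbb P_0(\mathcal A_s)\ln T\le3B+2\le5B$. ☐

### D. The prize remains hidden

Say that a strategy *separates* $s$ if, in some slot, one of its thresholds equals a state of that slot labelled $(s,+)$. A strategy has fewer than $2^{m+1}$ nodes, so it separates fewer than $2^{m+1}$ indices.

If a strategy does not separate $s$, the twins $(s,-)$ and $(s,+)$ give identical outcomes at identical levels. The two changes in Definition 2 have opposite signs, and so they cancel. The outcome law is then the same in $P_{\mathbf u}$ and $P_{\mathbf u,s}$. For any strategy, the two laws differ by at most $2\varepsilon$ in $\ell_1$. By (3), their divergence is at most $4\cdot6^{m+1}\varepsilon^2$.

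Fix $\mathbf u$ and $s$, and stop the interaction just before the first hit for $s$. The stopped history determines $\mathcal A_s$. By Lemma 7, only bad episodes that separate $s$ contribute to the divergence between its laws in the two channels. Averaged over $\mathbf u$ and $s$, this divergence is at most

$$4\cdot6^{m+1}\varepsilon^2\cdot\frac{2^{m+1}\,\mathbb E_0N_{\rm bad}}{B}\le\frac{\Gamma^2\varepsilon^3T}{B}=\Gamma^{-4}.$$

By Pinsker's inequality, Jensen's inequality and Lemma 8, the average probability of $\mathcal A_s$ in $P_{\mathbf u,s}$ is at most $5/\ln T+\Gamma^{-2}\le1/2$.

By Lemma 7, every strategy has nonnegative expected loss. In a full episode, every strategy that is not a hit loses at least $\varepsilon/3$. Hence $R_1\ge\varepsilon N_{\rm full}/6$, which proves (4).

We now average over the seed and the phases. A restart followed by $m+4$ steps of $M$ completes a full episode, so

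$$\mathbb EN_{\rm full}\ge(T-m-4)(1-\lambda)\lambda^{m+4}\ge12T/\Gamma$$

for large $T$. Consequently, whenever $n\ge\Gamma B$,

$$R^*(n,T,\lambda)\ge\varepsilon\,\mathbb EN_{\rm full}/12\ge\Gamma^{-3}(BT^2)^{1/3}.$$

Taking $B$ to be the largest power of two not exceeding $\min\{n/\Gamma,T^{1/4}\}$ yields our main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\Gamma=\exp(C\sqrt{\ln T}\ln\ln T)$, which is $T^{o(1)}$. For every $\lambda\in(0,1)$, all $T\ge T_0(\lambda)$ and all $n\ge\Gamma$,*

$$R^*(n,T,\lambda)\ge\Gamma^{-4}\min\{(nT^2)^{1/3},\ T^{3/4}\}.$$

### E. Discussion

Theorems 1 and 2, together with (1), give the following comparison.

**Corollary 1.** *Fix $\alpha>0$, and let $\beta$ be any limit point of $\ln R^*(\lceil T^\alpha\rceil,T,\lambda)/\ln T$ as $T\to\infty$.*

1) *If $\lambda=0$, then $\beta\le\min\{\frac{1+\alpha}2,\frac23\}$.*
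2) *If $0<\lambda<1$, then $\beta\ge\min\{\frac{2+\alpha}3,\frac34\}$.*
3) *If $0<\lambda\le\frac1{32}$, then $\beta\le\min\{\frac23+2\alpha,\frac34\}+\delta(\lambda)$.*

*In particular, for $\alpha\ge1/4$, the exponent tends to $3/4$ as $\lambda\downarrow0$.*

Small values of $\alpha$ have a separate consequence. Without memory, regret $\sqrt T$ is attainable with a factor polynomial in $n$. For any $\lambda>0$, statement 2 rules out every bound of the form $\mathrm{poly}(n)\,T^{c}$ with $c<2/3$. By Theorem 1, this exponent is also sharp in the limit $\lambda\downarrow0$.

All of these statements apply equally to posted pricing on a finite grid when successive buyers' valuations form a Markov chain.

## VI. Conclusion

For large rate tables, the i.i.d. model is a singular limit of rapidly-varying channels. Arbitrarily weak memory raises the worst-case regret exponent, and for polynomial tables with at least $T^{1/4}$ rates the limiting exponent is exactly $3/4$.

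These are asymptotic worst-case results. The hard channels are usually in outage and their number of states grows with $T$, so Theorem 2 says nothing about a fixed small table. We have not determined the exact exponent for a fixed $\lambda>0$, nor its limit for $0<\alpha<1/4$. Algorithm 2 is not computationally efficient, and whether a low-complexity method can match it remains open.

## References

[1] H. Gupta, A. Eryilmaz, and R. Srikant, "Low-complexity, low-regret link rate selection in rapidly-varying wireless channels," in *IEEE INFOCOM*, 2018.

[2] R. Combes, A. Proutiere, D. Yun, J. Ok, and Y. Yi, "Optimal rate sampling in 802.11 systems," arXiv:1307.7309, 2013.

[3] H. Gupta, A. Eryilmaz, and R. Srikant, "Link rate selection using constrained Thompson sampling," in *IEEE INFOCOM*, 2019.

[4] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *FOCS*, 2003.

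[5] N. Cesa-Bianchi, T. Cesari, and V. Perchet, "Dynamic pricing with finitely many unknown valuations," in *ALT*, 2019.

[6] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[7] R. Aggarwal, P. Schniter, and C. E. Koksal, "Rate adaptation via link-layer feedback for goodput maximization over a time-varying channel," *IEEE Transactions on Wireless Communications*, vol. 8, no. 8, 2009.

[8] C. Li and M. J. Neely, "Network utility maximization over partially observable Markovian channels," *Performance Evaluation*, vol. 70, no. 7, 2013.

[9] X. Zhou, Y. Xiong, N. Chen, and X. Gao, "Regime switching bandits," in *NeurIPS*, 2021.

[10] A. Russo, A. M. Metelli, and M. Restelli, "Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models," in *AISTATS*, 2025.

[11] F. Chen, H. Wang, C. Xiong, S. Mei, and Y. Bai, "Lower bounds for learning in revealing POMDPs," in *ICML*, 2023.

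[12] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi, "Repeated bilateral trade against a smoothed adversary," in *COLT*, 2023.

[13] M. Castiglioni, A. Lunghi, and A. Marchesi, "The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms," preprint, 2026.

[14] J. L. Bentley, "Multidimensional divide-and-conquer," *Communications of the ACM*, vol. 23, no. 4, 1980.

[15] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific Journal of Mathematics*, vol. 9, no. 4, 1959.

[16] J. Matoušek, *Geometric Discrepancy: An Illustrated Guide*. Springer, 1999.
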